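# Upper and lower bounds for the convergence rate of multigrid methods for non-quadratic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Badea analysed the monotone multigrid V-cycle, and three additive or hybrid variants, for the constrained minimization of a functional which is uniformly convex of order $p$ and has a Hölder continuous derivative of order $q-1$. For $p>q$ he bounded the energy error after $n$ iterations by $O(n^{-(q-1)/(p-q)})$. We show that, under the same hypotheses, the exponent can be multiplied by $p$. For two-obstacle problems in $W^{1,\sigma}_0(\Omega)$, with $\Omega\subset\mathbf R^d$ and $q\le\sigma\le p$, and multicolour nodal relaxation on $J$ nested quasi-uniform meshes, we obtain the bound $C(1+n/T)^{-p(q-1)/(p-q)}$, or the contraction factor $1-c/T$ if $p=q=2$. For the V-cycle with finest mesh size $h$, we have $T=h^{-\frac{q}{q-1}(1-\frac\sigma d)}$ if $\sigma<d$, and $T=J^2$ for the $\sigma$-Laplacian with $\sigma=d\le3$. The variants which are additive over the levels need a further factor $J$. In these cases, examples for the $\sigma$-Laplacian on a cube show that neither the exponent nor the order of $T$ can be improved. For the $\sigma$-Laplacian with $\sigma>d\ge2$, the exponent is optimal and $T$ is determined up to a factor $J$.

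**Keywords:** variational inequalities, non-quadratic minimization, monotone multigrid, nonlinear obstacle problems, lower bounds

**AMS subject classification:** 65N55, 65N30, 65K15

## 1 Introduction

Monotone multigrid methods for obstacle problems go back to Mandel [14] and Kornhuber [11]. Tai [19] studied a related constraint decomposition method, and Tai and Xu [20] studied subspace corrections for unconstrained convex problems. The subject is surveyed in [8].

Global convergence rates for non-quadratic functionals with two obstacles are due to Badea [1]; see also [2, 3]. He considers the V-cycle and three variants which are additive on the levels, over the levels, or both. With $p$ and $q$ as in (2.1) below, Theorem 2.1 of [1] gives linear convergence if $p=q=2$, and an energy error $O(n^{-(q-1)/(p-q)})$ if $p>q$. In $H^1$ and in two dimensions, his contraction factor for the V-cycle is $1-c/J^3$.

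Two later results are closest to ours. Park [16] obtained the exponent
$$\kappa=\frac{p(q-1)}{p-q}$$
for additive Schwarz methods, and it also holds in expectation for a random order of the subspaces [10]. These results do not cover deterministic multiplicative sweeps. More recently, Park [17] found the sharp dependence on the mesh size of the contraction factor of monotone multigrid for quadratic obstacle problems, by extending the Xu–Zikatanov identity. We claim nothing new for the V-cycle applied to a quadratic functional. For the unconstrained $\sigma$-Laplacian, asymptotic linear convergence of two-level additive Schwarz methods, with solution-dependent constants, is studied in [12]. Our concern is with bounds which are uniform in the data.

We prove that all four algorithms of [1] converge with the exponent $\kappa$ under the hypotheses of that paper. For nodal multigrid with multicolour ordering on nested quasi-uniform meshes, we also reduce the dependence on the mesh, without using a strengthened Cauchy–Schwarz inequality. For the $\sigma$-Laplacian with bounded solution and bounded initial energy error, the energy error of the V-cycle is at most $C(1+n/T)^{-\kappa}$, or $C(1-c/T)^n$ if $\sigma=2$, with the following values.

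| range | $\kappa$ | $T$ |
|---|---|---|
| $1<\sigma<2\le d$ | $2(\sigma-1)/(2-\sigma)$ | $h^{-\frac{\sigma}{\sigma-1}(1-\frac\sigma d)}$ |
| $2\le\sigma<d$ | $\sigma/(\sigma-2)$ | $h^{-2(1-\frac\sigma d)}$ |
| $\sigma=d\in\{2,3\}$ | $\sigma/(\sigma-2)$ | $J^2$ |
| $\sigma>d\ge2$ | $\sigma/(\sigma-2)$ | $J$ |

On a uniformly refined cube we prove matching worst-case lower bounds for the first three rows, and likewise for the three variants. They hold for all $n$ if $\sigma>2$, for $n\le cT$ if $\sigma=2$, and for $n\ge n_0(J)$ if $\sigma<2$. In the last row we prove that $\kappa$ is optimal, but leave open whether the factor $J$ is needed.

Several ingredients come from earlier work. The level convex sets and the underlying multilevel decomposition are those of [1]. Bounding differences of gradients by the decrease of the energy is standard for Lipschitz gradients [15], and was used for block coordinate minimization in [9]. Our examples use the critically perforated domains of [5] and the logarithmic function familiar from hierarchical bases [21]. They also use the observation of [13] that subspace corrections are slow on a near-kernel which the subspaces do not decompose.

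Section 2 contains the abstract convergence theorem. Section 3 applies it to the multigrid methods. Section 4 gives the lower bounds and a comparison with [1]. Two auxiliary inequalities are proved in the Appendix, Section 5.

## 2 Abstract convergence results

Let $V$ be a reflexive Banach space and $K\subset V$ a nonempty closed convex set. Let $F:V\to\mathbf R$ be Gâteaux differentiable, and coercive on $K$ if $K$ is unbounded. We fix $1<q\le2\le p$ and write $t'=t/(t-1)$ for conjugate exponents. We assume that for every $M>0$ there are $\alpha_M,\beta_M>0$ such that
$$\alpha_M\|v-w\|^p\le\langle F'(v)-F'(w),v-w\rangle,\qquad \|F'(v)-F'(w)\|_{V'}\le\beta_M\|v-w\|^{q-1}\tag{2.1}$$
whenever $\|v\|,\|w\|\le M$. By integration, the Bregman distance $D(v,w)=F(v)-F(w)-\langle F'(w),v-w\rangle$ then satisfies
$$\frac{\alpha_M}p\|v-w\|^p\le D(v,w)\le\frac{\beta_M}q\|v-w\|^q.\tag{2.2}$$
The unique minimizer $u$ of $F$ on $K$ is characterized by
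$$\langle F'(u),v-u\rangle\ge0\quad\text{for all }v\in K.\tag{2.3}$$

Let $V_1,\dots,V_J$ be closed subspaces of $V$, and let $V_{j1},\dots,V_{jI}$ be closed, possibly trivial, subspaces of $V_j$. The four algorithms of [1] can be stated together.

**Algorithms 2.1–2.4.** *Start from $u^0\in K$. Given $u^n$, do the following for $j=J,\dots,1$.*

- *Put $z_j=u^n+\sum_{k>j}\bar w_k$. Take a closed convex set $K_j\subset V_j$ with $0\in K_j$ and $z_j+K_j\subset K$.*
- *For $i=1,\dots,I$, let $w_{ji}$ minimize $F(b_{ji}+\cdot)$ on $K_{ji}=\{v\in V_{ji}:b_{ji}-z_j+v\in K_j\}$.*
- *Put $w_j=\theta\sum_iw_{ji}$.*

*Then set $u^{n+1}=u^n+\lambda\sum_jw_j$. With fixed $r,s\in(0,1]$, the choices are:*

| Algorithm | $\bar w_j$ | $b_{ji}$ | $\theta$ | $\lambda$ |
|---|---|---|---|---|
| 2.1 (V-cycle) | $w_j$ | $z_j+\sum_{l<i}w_{jl}$ | $1$ | $1$ |
| 2.2 | $w_j$ | $z_j$ | $r/I$ | $1$ |
| 2.3 | $0$ | $z_j+\sum_{l<i}w_{jl}$ | $1$ | $s/J$ |
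| 2.4 | $0$ | $z_j$ | $r/I$ | $s/J$ |

We write $y_{ji}=b_{ji}+w_{ji}$, and call $b_{ji}$, $y_{ji}$ and $z_j+w_j$ the *states* of level $j$. They include $z_j=b_{j1}$, and $z_J=u^n$. We also put
$$E_n=F(u^n)-F(u),\qquad N=\|u-u^n\|+\Big(\sum_{j,i}\|w_{ji}\|^p\Big)^{1/p}.$$
Fix $M$ such that $E_0\le M$, and such that $\|v\|\le M$ for all $v\in K$ with $F(v)\le F(u^0)$. In this section $c,C>0$ depend only on $p,q,M,\alpha_M,\beta_{3M},I$ and $r$.

**Assumption 2.1.** *There is $\Lambda\ge1$ such that, at every iteration, $u-u^n=\sum_{j,i}u_{ji}$ for some $u_{ji}\in K_{ji}$ satisfying*
$$\Big[\sum_{j=1}^J\Big(\|v_{j-1}\|+\sum_i\|u_{ji}\|\Big)^q\Big]^{1/q}\le\Lambda N,\qquad\text{where }v_j=\sum_{k\le j}\sum_iu_{ki},\quad v_0=0.$$

Assumptions 2.2 and 2.3 of [1] provide such a decomposition with
$$\sum_{j,i}\|u_{ji}\|^\sigma\le C_2^\sigma\|u-u^n\|^\sigma+C_3^\sigma\sum_{j,i}\|w_{ji}\|^\sigma$$
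for some $1<\sigma\le p$. By Hölder's inequality they imply Assumption 2.1 with $\Lambda=IJ^{1+1/q}\max(1,C_2,C_3)$. Hence the next theorem applies whenever Theorem 2.1 of [1] does.

**Theorem 2.1.** *Let (2.1) and Assumption 2.1 hold, and put $T=\Lambda^{q'}/\lambda$. For each of Algorithms 2.1–2.4 we have $\|u^n-u\|^p\le CE_n$ and*
$$E_n-E_{n+1}\ge cT^{-1}E_n^{q'/p'}.\tag{2.4}$$
*Consequently:*

*(i) if $p=q=2$, then $E_n\le(1-c/T)^nE_0$;*

*(ii) if $p>q$, then, with $\kappa=p(q-1)/(p-q)$,*
$$E_n\le E_0\big(1+cE_0^{1/\kappa}n/T\big)^{-\kappa}\le C(1+n/T)^{-\kappa}.$$

*Proof.* Steps 1–3 do not use Assumption 2.1, and we shall need them again later.

*Step 1. Decrease of the energy.* Put
$$\delta_{ji}=F(b_{ji})-F(y_{ji}),\qquad\delta_j=F(z_j)-F(z_j+w_j),\qquad\Delta=\sum_j\delta_j.$$
All states lie in $K$, and $0\in K_{ji}$. The correction $w_{ji}$ satisfies
$$\langle F'(y_{ji}),v-w_{ji}\rangle\ge0\quad\text{for all }v\in K_{ji}.\tag{2.5}$$
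Taking $v=0$ gives
$$0\le-\langle F'(y_{ji}),w_{ji}\rangle=\delta_{ji}-D(b_{ji},y_{ji}).\tag{2.6}$$
For Algorithms 2.1 and 2.3 we have $\delta_j=\sum_i\delta_{ji}$. For the other two, $z_j+w_j=(1-r)z_j+\theta\sum_iy_{ji}$, and therefore
$$\delta_j=\theta\sum_i\big[\delta_{ji}+D(y_{ji},z_j+w_j)\big]+(1-r)D(z_j,z_j+w_j).\tag{2.7}$$
Moreover, $u^{n+1}=z_1+w_1$ for Algorithms 2.1 and 2.2, while $u^{n+1}=(1-s)u^n+\lambda\sum_j(z_j+w_j)$ for the other two. Using the convexity of $F$, we obtain in all cases
$$\theta\sum_i\delta_{ji}\le\delta_j,\qquad\lambda\Delta\le E_n-E_{n+1}.\tag{2.8}$$
In particular, all states have energy at most $F(u^0)$, and hence norm at most $M$. From (2.2), (2.3) and (2.6),
$$\|u-u^n\|^p\le CE_n,\qquad\sum_{j,i}\|w_{ji}\|^p\le C\Delta.\tag{2.9}$$

*Step 2. Differences of derivatives.* Let $\|v\|,\|w\|\le M$, $g=F'(v)-F'(w)$ and $\beta=\beta_{3M}$. Choose $z$ with $\|z\|=(\|g\|/\beta)^{1/(q-1)}$ and $\langle g,z\rangle=\|g\|\|z\|$. By (2.1), $\|z\|\le2M$. Thus (2.2) gives
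$$0\le D(v-z,w)=D(v,w)-\langle g,z\rangle+D(v-z,v)\le D(v,w)-\tfrac1{q'}\beta^{-1/(q-1)}\|g\|^{q'}.$$
That is, $\|F'(v)-F'(w)\|\le CD(v,w)^{1/q'}$. With (2.6)–(2.8) and the triangle inequality, this yields
$$\|F'(y)-F'(z_j)\|\le C\delta_j^{1/q'}\quad\text{for every state $y$ of level }j.\tag{2.10}$$

*Step 3. Estimate of the error.* Let $u-u^n=\sum u_{ji}$ with $u_{ji}\in K_{ji}$, and define $v_j$ as in Assumption 2.1. By convexity, $E_n\le-\sum\langle F'(u^n),u_{ji}\rangle$. By (2.5) and (2.6), $-\langle F'(y_{ji}),u_{ji}\rangle\le\delta_{ji}$. Finally,
$$F'(z_j)-F'(u^n)=\sum_{k>j}\big[F'(z_k+\bar w_k)-F'(z_k)\big].$$
Combining these relations and changing the order of summation, we find
$$E_n\le\frac\Delta\theta+\sum_{j,i}\langle F'(y_{ji})-F'(z_j),u_{ji}\rangle+\sum_j\langle F'(z_j+\bar w_j)-F'(z_j),v_{j-1}\rangle.\tag{2.11}$$

*Step 4. The rates.* If $\Delta\ge\theta E_n/2$, then (2.4) follows from (2.8), because $E_n\le M$, $q'\ge p'$ and $\Lambda\ge1$. Otherwise, $N\le CE_n^{1/p}$ by (2.9). Then (2.10), (2.11), Hölder's inequality and Assumption 2.1 give
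$$\tfrac12E_n\le C\Delta^{1/q'}\Lambda E_n^{1/p},$$
and (2.4) follows again from (2.8). This also proves (i).

For (ii), note that $q'/p'=1+1/\kappa$. If $E_{n+1}>0$, the convexity of $t\mapsto t^{-1/\kappa}$ gives
$$E_{n+1}^{-1/\kappa}-E_n^{-1/\kappa}\ge\kappa^{-1}E_n^{-1-1/\kappa}(E_n-E_{n+1})\ge c/T.$$
Summing over the iterations completes the proof. □

## 3 Multigrid methods

Let $\Omega\subset\mathbf R^d$ be a bounded Lipschitz polyhedral domain. Let $\mathcal T_1,\dots,\mathcal T_J$ be nested conforming simplicial meshes of $\Omega$, uniformly shape regular and quasi-uniform, with $\mathcal T_1$ fixed. Their sizes satisfy $1<\gamma\le h_j/h_{j+1}\le\Gamma$, and $h=h_J$. Unlike [1], we require all meshes to cover the same domain.

Let $V_j$ be the space of continuous piecewise linear functions on $\mathcal T_j$ which vanish on $\partial\Omega$. We take $V=V_J$ with the norm $\|v\|=\|\nabla v\|_{L^\sigma}$, where $q\le\sigma\le p$. The convex set is
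$$K=\{v\in V_J:\varphi\le v\le\psi\},\qquad\varphi,\psi\in V_J,\quad\varphi\le\psi.$$
The interior nodes of each mesh are coloured with $I$ colours, so that two vertices of a simplex never share a colour. The space $V_{ji}$ is spanned by the nodal basis functions of level $j$ and colour $i$. For an integral functional, each local problem therefore splits into independent scalar problems.

From now on, constants may also depend on $\sigma$, $\Omega$ and the mesh constants, but not on $J$, $n$ or the obstacles. We write $\simeq$ for two-sided bounds. On a simplex, a function of $V_{ji}$ is a multiple of one barycentric coordinate, so
$$\max_\tau|v|\simeq h_j|\nabla v|\quad\text{on }\tau\in\mathcal T_j,\quad\text{for }v\in V_{ji}.\tag{3.1}$$

We recall the level convex sets of [1]. For a node $x$ of $\mathcal T_j$, let $\omega_x$ be the union of the closed simplices containing $x$. For continuous $v$, let $R_jv$ be the piecewise linear function on $\mathcal T_j$ whose value at each node $x$ is the point of the interval $v(\omega_x)$ nearest to $0$. Then:

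- (a) $v\le w$ implies $R_jv\le R_jw$;
- (b) $R_jv(x)$ lies between $0$ and $v(x)$ for every $x\in\bar\Omega$;
- (c) for every $x\in\bar\Omega$, we have $R_jv(x)=v(x')$ for some $x'$ with $|x-x'|\le2h_j$.

Properties (a) and (b) follow from the definition. Property (c) is the intermediate value theorem on the union of the patches of the vertices of a simplex containing $x$.

Put $\varphi_J=\varphi-u^n$, $\psi_J=\psi-u^n$, and
$$\varphi_j=R_j(\varphi_{j+1}-\bar w_{j+1}),\qquad\psi_j=R_j(\psi_{j+1}-\bar w_{j+1})\qquad(j<J).\tag{3.2}$$
The level sets are $K_j=\{v\in V_j:\varphi_j\le v\le\psi_j\}$. By (b) and induction,
$$\varphi_{j+1}-\bar w_{j+1}\le\varphi_j\le0\le\psi_j\le\psi_{j+1}-\bar w_{j+1}.$$
Hence $0\in K_j$ and $z_j+K_j\subset K$.

We use the decomposition of [1], but stop it at a level $m$ to be chosen later. With $e=u-u^n$, let
$$v_J=e,\qquad v_j=R_j(v_{j+1}-\bar w_{j+1})\quad(m\le j<J),\qquad v_j=0\quad(j<m).$$
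Let $u_{ji}\in V_{ji}$ be the components of $u_j=v_j-v_{j-1}$.

We estimate these functions on the tree of simplices, in which simplices of different levels are regarded as distinct. A *branch from* $\tau\in\mathcal T_k$ is a sequence $\tau=\tau_k\supset\tau_{k+1}\supset\dots\supset\tau_J$ with $\tau_l\in\mathcal T_l$. Put $C_0=2\gamma/(\gamma-1)$. For $\tau\in\mathcal T_k$, define
$$[g]_\tau=\frac{h_k}{|\tau|}\int_\tau|g|,\qquad\eta_\tau=\max_{\operatorname{dist}(x,\tau)\le C_0h_k}|\bar w_k(x)|,\qquad\nu_\tau=[\nabla e]_\tau+\eta_\tau.$$
Let $\mu_\tau$ be the largest sum of $\nu$ along a branch from $\tau$.

Since $\Omega$ is Lipschitz, there is $C_1\ge C_0$ such that two points of $\bar\Omega$ at distance at most $C_0h_j$ are joined in $\bar\Omega$ by a path of length at most $C_1h_j$. Define a piecewise constant function $\rho_j$ by
$$\rho_j|_\tau=h_j^{-1}\sum_{\tau'\in\mathcal T_j,\ \operatorname{dist}(\tau,\tau')\le C_1h_j}\mu_{\tau'},\qquad\tau\in\mathcal T_j.$$
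The number of terms in this sum is bounded.

**Lemma 3.1.** *We have $u_{ji}\in K_{ji}$ and, almost everywhere,*
$$|\nabla v_{j-1}|+\sum_i|\nabla u_{ji}|\le C\begin{cases}\rho_j+\rho_{j-1},&j>m,\\ \rho_m+h_m^{-1}|e|,&j=m.\end{cases}$$
*The left side vanishes for $j<m$.*

*Proof.* Feasibility is proved as in [1]. By (a), $v_j\in K_j$. For $j>m$, property (b) shows that $u_j$ lies pointwise between $v_j$ and $\bar w_j$, so $u_j\in K_j$. For $j\le m$ we have $u_j=v_j\in K_j$. The set $K_j$ is a product of nodal intervals containing $0$, and $b_{ji}-z_j\in K_j$ vanishes at the nodes of colour $i$. Hence $u_{ji}\in K_{ji}$.

By the Poincaré inequality, the means of $e$ over consecutive simplices $\tau_l,\tau_{l+1}$ of a branch differ by at most $C[\nabla e]_{\tau_l}$. On $\tau_J$ the function $e$ is linear. Therefore
$$\operatorname{osc}_\tau e\le C\max_{\text{branches from }\tau}\ \sum_l[\nabla e]_{\tau_l}\le C\mu_\tau.\tag{3.3}$$
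Let $j\ge m$ and $x\in\tau\in\mathcal T_j$. Repeated use of (c) gives points $x=x_j,x_{j+1},\dots,x_J$ with
$$v_j(x)=e(x_J)-\sum_{k>j}\bar w_k(x_k),\qquad|x_k-x_J|\le C_0h_k.$$
Take a branch $\tau_j\supset\dots\supset\tau_J$ whose simplices contain $x_J$. Then $|\bar w_k(x_k)|\le\eta_{\tau_k}$, so the sum above is bounded in modulus by $\mu_{\tau_j}$. To bound $e(x_J)-e(x)$, apply (3.3) to the simplices of $\mathcal T_j$ met by a short path from $x$ to $x_J$. We get
$$\operatorname{osc}_\tau e+\max_\tau|v_j-e|\le Ch_j\rho_j|_\tau.$$
It follows that $|\nabla v_j|\le C\rho_j$. It also follows that $\max_\tau|u_j|\le Ch_j(\rho_j+\rho_{j-1})$ for $j>m$, and that $\max_\tau|u_m|\le\min_\tau|e|+Ch_m\rho_m$. Now use (3.1). □

**Lemma 3.2.** *For $1\le j\le J$,*
$$\|\rho_j\|_{L^\sigma}\le CN\begin{cases}(h_j/h)^{d/\sigma-1},&\sigma<d,\\ J^{1/p'},&\sigma=d,\\ 1,&\sigma>d.\end{cases}$$

*Proof.* Hölder's inequality and (3.1) give
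$$\sum_{\tau\in\mathcal T_k}[\nabla e]_\tau^\sigma\le Ch_k^{\sigma-d}\|e\|^\sigma,\qquad\sum_{\tau\in\mathcal T_k}\eta_\tau^\sigma\le Ch_k^{\sigma-d}\sum_i\|w_{ki}\|^\sigma.\tag{3.4}$$
For $\tau\in\mathcal T_j$ we have $\mu_\tau\le\sum_{k\ge j}\max\{\nu_{\tau'}:\tau'\in\mathcal T_k,\ \tau'\subset\tau\}$. By Minkowski's inequality,
$$\|\rho_j\|_{L^\sigma}\le Ch_j^{d/\sigma-1}\Big(\sum_{\tau\in\mathcal T_j}\mu_\tau^\sigma\Big)^{1/\sigma}\le C\sum_{k\ge j}\Big(\frac{h_j}{h_k}\Big)^{d/\sigma-1}\Big(\|e\|+\sum_i\|w_{ki}\|\Big).$$
For $\sigma\ne d$ the weights are geometric, and the claim follows.

For $\sigma=d$, the same argument bounds the contribution of $\eta$ by $C\sum_{k,i}\|w_{ki}\|\le CJ^{1/p'}N$. To treat $e$, consider a branch from $\tau$. The function $\sum_kh_k|\tau_k|^{-1}1_{\tau_k}$ is at most $Ch_l^{1-d}$ on $\tau_l\setminus\tau_{l+1}$, where $\tau_{J+1}=\emptyset$. Its $L^{d'}$ norm is therefore at most $CJ^{1/d'}$, and
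$$\sum_l[\nabla e]_{\tau_l}\le CJ^{1/d'}\|\nabla e\|_{L^d(\tau)}.\tag{3.5}$$
Summing the $d$-th powers over $\tau\in\mathcal T_j$, we see that $e$ contributes at most $CJ^{1/d'}\|e\|\le CJ^{1/p'}N$. □

**Theorem 3.1.** *In the setting of this section, let $F$ satisfy (2.1). Then the conclusions of Theorem 2.1 hold with $T=\Lambda_J^{q'}/\lambda$, where*
$$\Lambda_J=\begin{cases}h^{\sigma/d-1},&\sigma<d,\\ J^{1/q+1/p'},&\sigma=d,\\ J^{1/q},&\sigma>d.\end{cases}$$

*Proof.* By Lemma 3.1 and Friedrichs' inequality, the left side in Assumption 2.1 is at most
$$Ch_m^{-1}\|e\|+C\Big(\sum_{j\ge m}\|\rho_j\|_{L^\sigma}^q\Big)^{1/q}.$$
For $\sigma\ge d$, take $m=1$ and apply Lemma 3.2. For $\sigma<d$, that lemma gives the bound $C[h_m^{-1}+(h_m/h)^{d/\sigma-1}]N$. Choose $m$ with $h_m\simeq h^{1-\sigma/d}$. Then both terms in the bracket are of order $h^{\sigma/d-1}$. □

For $p=q=\sigma=d=2$, this gives $T=J^2/\lambda$.

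In the rest of the paper we consider the $\sigma$-Laplacian,
$$F(v)=\frac1\sigma\int_\Omega|\nabla v|^\sigma-L(v),\tag{3.6}$$
with $L$ linear. Put $A(\xi)=|\xi|^{\sigma-2}\xi$ and $\Phi(\xi)=|\xi|^{\sigma/2-1}\xi$. We use the standard relations (see [6])
$$\begin{gathered}|A(\xi)-A(\xi')|\simeq(|\xi|+|\xi'|)^{\sigma-2}|\xi-\xi'|,\\ (A(\xi)-A(\xi'))\cdot(\xi-\xi')\simeq|\Phi(\xi)-\Phi(\xi')|^2\simeq(|\xi|+|\xi'|)^{\sigma-2}|\xi-\xi'|^2,\\ D(v,w)\simeq\int_\Omega|\Phi(\nabla v)-\Phi(\nabla w)|^2.\end{gathered}\tag{3.7}$$
They imply (2.1) with $p=\max(2,\sigma)$ and $q=\min(2,\sigma)$, uniformly in $J$ and $L$.

For a given iteration, define the following functions, which are constant on the simplices of $\mathcal T_J$:
$$f_j=\sum_i|\Phi(\nabla y_{ji})-\Phi(\nabla b_{ji})|^2,\qquad f=\sum_jf_j,\qquad W=\max_{\text{states }y}|\nabla y|.$$
By (2.6) and (2.8), $\int_\Omega f\le C\Delta$. Moreover,
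$$|\Phi(\nabla y)-\Phi(\nabla z_j)|^2\le Cf_j\quad\text{for every state $y$ of level }j.\tag{3.8}$$
This is the triangle inequality, except for $y=z_j+w_j$ in Algorithms 2.2 and 2.4. In that case we use $|\nabla w_j|\le\max_i|\nabla w_{ji}|$ and the fact that $|\Phi(\xi+\xi')-\Phi(\xi)|^2$ is comparable to $(|\xi|+|\xi'|)^{\sigma-2}|\xi'|^2$, which increases with $|\xi'|$. From (3.8) and the Cauchy–Schwarz inequality,
$$|\Phi(\nabla y)-\Phi(\nabla y')|^2\le CJf\quad\text{for any two states }y,y'.\tag{3.9}$$

For $\sigma=d=3$, Theorem 3.1 gives $T=J^{7/3}/\lambda$. The pointwise estimates lead to a better value.

**Theorem 3.2.** *For the functional (3.6) with $\sigma=d=3$, the conclusions of Theorem 2.1 hold with $T=J^2/\lambda$.*

*Proof.* It suffices to prove $\Delta\ge cJ^{-2}E_n^{4/3}$. Since $E_n\le M$, we may assume $\Delta\le\min(\theta E_n/2,1/J)$. Then $N\le CE_n^{1/3}$. By (3.9), $W^3\le2|\nabla u^n|^3+CJf$, so $\|W\|_{L^3}\le C$.

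By (3.7) and (3.8), $|A(\nabla y)-A(\nabla z_j)|\le C(Wf_j)^{1/2}$ for the states of level $j$. Thus (2.11) and Lemma 3.1 with $m=1$ give
$$E_n\le C\Delta^{1/2}\Big(\int_\Omega We^2+\sum_j\int_\Omega W\rho_j^2\Big)^{1/2}\le C\Delta^{1/2}\Big(N^2+\sum_\tau[\mathcal MW]_\tau\,\mu_\tau^2\Big)^{1/2}.\tag{3.10}$$
Here $\mathcal M$ is the Hardy–Littlewood maximal operator, functions are extended by zero, and $\tau$ runs over all levels.

Link each simplex of level less than $J$ to one child with the largest value of $\mu$, as in the heavy path decomposition of [18]. This partitions the tree into branches $P$, and $\mu_\tau\le\sum_{\tau'\in P}\nu_{\tau'}$ for $\tau\in P$. By Hölder's inequality, the last sum in (3.10) is at most
$$\Big[\sum_P\Big(\sum_{\tau\in P}[\mathcal MW]_\tau\Big)^3\Big]^{1/3}\Big[\sum_P\Big(\sum_{\tau\in P}\nu_\tau\Big)^3\Big]^{2/3}.$$
We apply Lemma 5.1 of the Appendix to $\mathcal MW$, whose $L^3$ norm is bounded, and to $|\nabla e|$. Also, by (3.4),
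$$\sum_P\Big(\sum_{\tau\in P}\eta_\tau\Big)^3\le J^2\sum_\tau\eta_\tau^3\le CJ^2N^3.$$
The product is therefore at most $CJ^2N^2$. Hence $E_n\le C\Delta^{1/2}JE_n^{1/3}$, as required. □

## 4 Lower bounds

Let $d\ge2$ and $\Omega=(-1,1)^d$. Let $\mathcal T_j$ be the Kuhn triangulation, cut out by the hyperplanes $x_k\in2^{-j}\mathbf Z$ and $x_k-x_l\in2^{-j}\mathbf Z$. Here we write $h_j=2^{-j}$, which differs from the mesh diameter by a fixed factor. The colouring with $I$ colours is arbitrary.

Fix one of the four algorithms, with the level sets given by (3.2). Let $\mathcal E_n$ be the supremum of $E_n$ over all functionals (3.6), obstacles and starting points for which $\|u\|\le1$ and $E_0\le1$. If $\|u\|\le1$, then $D(v,u)\ge\frac1\sigma\|v\|^\sigma-\|v\|$. We can therefore fix $M=M(\sigma)\ge1$ such that $D(v,u)\le1$ implies $\|v\|\le M$. In particular, Theorems 3.1 and 3.2 bound $\mathcal E_n$ from above.

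Put
$$\Lambda_*=\begin{cases}h^{\sigma/d-1},&\sigma<d,\\ J,&\sigma=d,\\ 1,&\sigma>d,\end{cases}\qquad T_*=\Lambda_*^{q'}/\lambda.$$

**Theorem 4.1.** *There are $c>0$ and $J_0$ such that the following holds for $J\ge J_0$ and each of Algorithms 2.1–2.4.*

*(i) If $2<\sigma\le d$, then $\mathcal E_n\ge c(1+n/T_*)^{-\kappa}$ for all $n\ge0$.*

*(ii) If $1<\sigma<2$ or $\sigma>d$, the same inequality holds for $n\ge n_0(J)$.*

*(iii) If $\sigma=2$, then $\mathcal E_n\ge c$ for $n\le cT_*$.*

*The same bounds hold for the supremum of $\|u^n-u\|^p$.*

For $\sigma<d$, and for $\sigma=d\le3$, the number $T_*$ equals the $T$ of Section 3, so the upper and lower bounds match. In case (iii), no uniform contraction factor can be smaller than $1-C/T_*$.

*Proof.* We construct a linear functional $\ell$ which is large on the initial error and changes little in each iteration.

*Step 1. The functional $\ell$.* Consider the norm
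$$|x|_*=\max(0,x_1,\dots,x_d)-\min(0,x_1,\dots,x_d).$$
For a node $x$ of $\mathcal T_J$, the function $|\cdot-x|_*$ is linear on each simplex, with gradient of length $1$ or $\sqrt2$. The balls $B_k(x)=\{|\cdot-x|_*\le kh\}$ are unions of simplices. The nodal basis function at $x$ is $\phi_x=(1-|\cdot-x|_*/h)^+$.

Let $S$ be the set of nodes in $\Omega$ whose coordinates all lie in $4h+8h\mathbf Z$. The balls $B_3(x)$, $x\in S$, are disjoint, lie in $\Omega$, and avoid $8h\mathbf Z^d$. For $\sigma<d$, choose a power of two $H_0\simeq h^{1-\sigma/d}$. For large $J$ we have $8h\le H_0\le1/2$. Define a set $Z$ and two functions $H$ and $a$ as follows.

| | $Z$ | $H(x)$ | $a(x)$ |
|---|---|---|---|
| $\sigma<d$ | $H_0\mathbf Z^d\cap\Omega$ | $H_0$ | $1$ |
| $\sigma=d$ | $\{0\}$ | $\lvert x\rvert$ | $J^{-1/d}\lvert x\rvert^{-1}$ |
| $\sigma>d$ | $\emptyset$ | $1$ | $1$ |

In all cases $h^d\sum_{x\in S}a(x)^\sigma\le C$. We put
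$$\ell(v)=h^d\sum_{x\in S}\frac{a(x)^{\sigma-1}}{H(x)}\,v(x).$$
Then
$$|\ell(v)|\le C\Lambda_*\|v\|\quad\text{for all }v\in V_J.\tag{4.1}$$
For $\sigma\ne d$ this follows from $h^d\sum_S|v(x)|\le C\|v\|_{L^1}\le C\|v\|$. For $\sigma=d$ it follows from $h^d\sum_S|x|^{-d}\le CJ$ and $\|v\|_{L^\infty}\le CJ^{1/d'}\|v\|$. The last inequality is a consequence of (3.3) and (3.5), applied to $v$.

Next we construct $g\in V_J$, zero on $Z$ and constant on each $B_3(x)$, $x\in S$, such that
$$\|g\|\le C,\qquad\ell(g)\ge c\Lambda_*.\tag{4.2}$$
Let $G=\operatorname{dist}(\cdot,\partial\Omega)$ if $\sigma\ne d$, and let
$$G(x)=J^{-1/d}\big[\min(\ln(|x|/h),\ln(1/|x|))\big]^+\quad\text{if }\sigma=d.$$
We give $g$ the value $G(x)$ at all nodes of $B_3(x)$, $x\in S$, the value $0$ on $Z$, and the values of $G$ at the remaining nodes.

For $\sigma\ne d$, the gradient of $g$ is bounded except on the simplices touching $Z$. When $\sigma<d$, these contribute at most $CH_0^{-d}h^{d-\sigma}\le C$ to $\|g\|^\sigma$. Also $h^d\sum_SG(x)\ge c$. For $\sigma=d$, we have $|\nabla g(x)|\le CJ^{-1/d}/(|x|+h)$, and $G\ge cJ^{1/d'}$ on $h^{2/3}\le|x|\le h^{1/3}$. This proves (4.2) in all cases, for large $J$.

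*Step 2. The data.* Define
$$u=c_0h\sum_{x\in S}a(x)\phi_x\quad\text{if }\sigma\ge2,$$
$$u=c_0\Big(g+\sum_{x\in S}\min\big(h,(2h-|\cdot-x|_*)^+\big)\Big)\quad\text{if }\sigma<2,$$
where $c_0>0$ is independent of $J$ and so small that $\|u\|\le1$. Put $L(v)=\int_\Omega A(\nabla u)\cdot\nabla v$, so that $F'(u)=0$.

Let $\psi=-\varphi$ vanish on $Z\cup\partial\Omega$. At all other nodes, let $\psi$ exceed $\max\{\|v\|_{L^\infty}:v\in V_J,\ \|v\|\le M\}$. Since $u=0$ on $Z$, it solves the obstacle problem.

We start from $u^0=u+\varepsilon g$, with $0<\varepsilon\le\varepsilon_0\le1$. Where $\nabla g\ne0$, we have $\nabla u=0$ if $\sigma\ge2$, and $\nabla u=c_0\nabla g$ if $\sigma<2$. Hence, for small $\varepsilon_0$,
$$E_0=D(u^0,u)\le C\varepsilon^p\le1,\tag{4.3}$$
and $u^0\in K$.

No state touches an obstacle at an interior node outside $Z$. Since $K_J=K-u^n$, it follows that
$$\langle F'(y_{Ji}),\phi_x\rangle=0\quad\text{for every interior node $x\notin Z$ of colour }i.\tag{4.4}$$

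By (b), all $\varphi_j$ and $\psi_j$ vanish on $Z$. For $j<J$, they therefore vanish at each node whose patch meets $Z$. If $\sigma<d$, this gives $K_j=\{0\}$ for $h_j\ge H_0$. If $\sigma=d$ and $j<J$, the functions in $K_j$ vanish on $\{|x|_*\le h_j\}$. In all cases, for $x\in S$, we have $w_{ji}(x)=0$ unless $h_j\le2H(x)$.

Put $\chi_j(x)=h_j/H(x)$ if $h_j\le2H(x)$, and $\chi_j(x)=0$ otherwise. Then $\sum_j\chi_j(x)\le4$. By (3.1), for any choice of simplices $\tau_x\in\mathcal T_J$ with $\tau_x\subset B_1(x)$,
$$|\ell(u^{n+1}-u^n)|\le C\lambda h^d\sum_{x\in S}a(x)^{\sigma-1}\sum_{j,i}\chi_j(x)\,\big|(\nabla w_{ji})|_{\tau_x}\big|.\tag{4.5}$$

*Step 3. The case $\sigma\ge2$.* Let $x\in S$ have colour $i_0$, and write $a=a(x)$. By (4.4),
$$\int_\Omega A(\nabla y_{Ji_0})\cdot\nabla\phi_x=L(\phi_x)\ge ch^{d-1}a^{\sigma-1}.$$
Thus we can choose $\tau_x\subset B_1(x)$ on which $|\nabla y_{Ji_0}|\ge2c_1a$, with a fixed $c_1>0$. On this simplex there are two possibilities.

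- All states satisfy $|\nabla y|\ge c_1a$. Then $a^{\sigma-2}|\nabla w_{ji}|^2\le Cf$ by (3.7).
- Some state satisfies $|\nabla y|<c_1a$. Then $a^\sigma\le CJf$ by (3.9), and $|\nabla w_{ji}|^\sigma\le Cf$ by (3.7).

In both cases, $a^{\sigma-1}|\nabla w_{ji}|\le C(a^{\sigma/2}f^{1/2}+Jf)$ on $\tau_x$ for all $j,i$. So (4.5) gives
$$|\ell(u^{n+1}-u^n)|\le C\lambda(\Delta^{1/2}+J\Delta).$$
By (2.8), the sum of $\lambda\Delta$ over all iterations is at most $E_0$. Using (4.3), we obtain
$$|\ell(u^n-u^0)|\le C(\lambda n)^{1/2}\varepsilon^{\sigma/2}+CJ\varepsilon^\sigma.\tag{4.6}$$

*Step 4. The case $\sigma<2$.* Here $a=1$ and $\chi_j$ does not depend on $x$. Put
$$U=\bigcup_{x\in S}B_1(x),\qquad X=\|W\|_{L^\sigma(U)},\qquad Q=\Big\|\Big(\sum_{j,i}|\nabla w_{ji}|^2\Big)^{1/2}\Big\|_{L^\sigma(U)}.$$
Since $|\nabla w_{ji}|\le2W$, (4.5) gives $|\ell(u^{n+1}-u^n)|\le C\lambda X$.

By (3.7), $\sum_{j,i}|\nabla w_{ji}|^2\le CfW^{2-\sigma}$. Hölder's inequality then gives $Q\le C\Delta^{1/2}X^{1-\sigma/2}$. A state of level $j$ equals $u^n+\sum_{k>j}\bar w_k$ plus a combination of $w_{j1},\dots,w_{jI}$ with coefficients in $[0,1]$. Lemma 5.2 of the Appendix therefore gives $X\le\|\nabla u^n\|_{L^\sigma(U)}+CQ$. By Young's inequality,
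$$X^\sigma\le C\big(\Delta+\|\nabla u^n\|^\sigma_{L^\sigma(U)}\big).\tag{4.7}$$

It remains to bound $\nabla u^n$ on $U$. Let $v=u^n-u$. Since $\|v\|\le C\varepsilon$, there is $\varepsilon_J>0$ such that $|\nabla v|\le1$ at every iteration if $\varepsilon\le\varepsilon_J$. We assume this from now on.

Fix $x\in S$ and write $B_k=B_k(x)$. By construction, $\nabla u=0$ on $B_1$ and on $B_3\setminus B_2$, while $|\nabla u|\simeq1$ on $B_2\setminus B_1$. Let $\zeta_1,\zeta_2,\zeta_3$ be the maxima of $|\nabla v|$ on $B_1$, $B_2\setminus B_1$ and $B_3\setminus B_2$, respectively. With $x'$ running over the nodes of $B_1$, put
$$\pi_x=h^{1-d}\max_{x'}|\langle F'(u^n),\phi_{x'}\rangle|,\qquad\vartheta_t=\sum_{x'}(v(x')-t)\phi_{x'}\quad(t\in\mathbf R).$$
The function $\vartheta_t$ is supported in $B_2$ and has gradient $\nabla v$ on $B_1$. Hence
$$\langle F'(u^n),\vartheta_t\rangle=\int_{B_1}|\nabla v|^\sigma+\int_{B_2\setminus B_1}\big(A(\nabla u+\nabla v)-A(\nabla u)\big)\cdot\nabla\vartheta_t.\tag{4.8}$$

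First let $t$ be the value of $v$ at a node of $\partial B_2$. This boundary is connected because $d\ge2$, so $|v-t|\le Ch\zeta_3$ on it. Thus $|\nabla\vartheta_t-\nabla v|\le C\zeta_3$ on $B_2$. Also $|v-t|\le Ch(\zeta_1+\zeta_2)$ on $B_2$. From (4.8), (3.7) and $\zeta_1^\sigma\ge\zeta_1^2$, we get
$$\zeta_1^2+\zeta_2^2\le C\pi_x(\zeta_1+\zeta_2)+C\zeta_2\zeta_3,$$
and so $\zeta_2\le C(\pi_x+\zeta_3)$.

Next take $t=v(x)$. Then $|\vartheta_t|\le Ch\zeta_1$ and $|\nabla\vartheta_t|\le C\zeta_1$, and (4.8) gives $\zeta_1^\sigma\le C(\pi_x+\zeta_2)\zeta_1$. Together, the two estimates show that
$$\zeta_1^\sigma\le C(\pi_x^{\sigma'}+\zeta_3^{\sigma'}).\tag{4.9}$$

By (4.4) and (2.10), the restriction of $F'(u^n)$ to $\{w\in V_{Ji}:w=0\text{ on }Z\}$ has norm at most $C\Delta^{1/\sigma'}$. The basis functions of this space have non-overlapping supports and norms of order $h^{d/\sigma-1}$. The duality of $\ell^\sigma$ and $\ell^{\sigma'}$ therefore gives
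$$h^d\sum_{x\in S}\pi_x^{\sigma'}\le C\Delta.$$
Since $\nabla u=0$ on $B_3\setminus B_2$, we also have $h^d\zeta_3^\sigma\le CD(u^n,u)\le C\varepsilon^2$. Multiplying (4.9) by $h^d$, summing over $S$ and using (4.7), we find
$$X^\sigma\le C\Delta+C_J\,\varepsilon^{2/(\sigma-1)},$$
where $C_J$ may depend on $J$. Summing over the iterations with Hölder's inequality gives
$$|\ell(u^n-u^0)|\le C(\lambda n)^{1/\sigma'}\big(\varepsilon^2+C_J\lambda n\,\varepsilon^{2/(\sigma-1)}\big)^{1/\sigma}.\tag{4.10}$$

*Step 5. Choice of $\varepsilon$.* Suppose that
$$|\ell(u^n-u^0)|\le\tfrac12\varepsilon\,\ell(g).\tag{4.11}$$
Then (4.1) and (4.2) give $\|u^n-u\|\ge c\varepsilon$, and (2.9) gives $E_n\ge c\varepsilon^p$. Note also that $J\le C\Lambda_*$ if $\sigma\le d$.

For $\sigma=2$, (4.6) implies (4.11) with a fixed small $\varepsilon$ and all $n\le cT_*$. This proves (iii).

For $\sigma\ne2$, take $\varepsilon=\varepsilon_0(1+n/T_*)^{-\kappa/p}$. Then
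$$\lambda n\le\Lambda_*^{q'}(\varepsilon_0/\varepsilon)^{\frac{p-q}{q-1}},\qquad(\lambda n)^{1/q'}\varepsilon^{p/q}\le\varepsilon_0^{\frac{p-q}q}\Lambda_*\varepsilon.\tag{4.12}$$

If $\sigma>2$, the second inequality bounds the first term of (4.6). The other term is at most $C\varepsilon_0^{\sigma-1}\Lambda_*\varepsilon$. This holds for all $n$ if $\sigma\le d$, and for $n\ge n_0(J)$ if $\sigma>d$.

If $\sigma<2$, the first inequality gives $\lambda n\varepsilon^{2/(\sigma-1)}\le\Lambda_*^{q'}\varepsilon^{\sigma'}$, and $\sigma'>2$. For $n\ge n_0(J)$ we therefore have $\varepsilon\le\varepsilon_J$, and the last bracket in (4.10) is at most $2\varepsilon^2$. The second inequality in (4.12) then bounds (4.10).

In each case, (4.11) holds once $\varepsilon_0$ is small enough, independently of $J$. This proves (i) and (ii). □

In these examples, the functional and the obstacles depend on the mesh but not on $n$. Only the amplitude $\varepsilon$ of the initial error depends on $n$.

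We now compare our results with Theorem 2.1 and (4.4)–(4.6) of [1], where the quantity $S_{d,\sigma}(J)$ is of order $h^{1-d/\sigma}$ for $\sigma<d$. The table refers to Algorithms 2.1 and 2.2. Its first two rows apply to every functional satisfying (2.1) with $p=q=2$, and the others to the $\sigma$-Laplacian.

| $d$ | $\sigma$ | $T$ in [1] | $T$ here | exponent in [1] | exponent here |
|---|---|---|---|---|---|
| 2 | 2 | $J^3$ | $J^2$ | linear rate | linear rate |
| 3 | 2 | $Jh^{-1}$ | $h^{-2/3}$ | linear rate | linear rate |
| 2 | 3/2 | $J^{5/3}h^{-4/3}$ | $h^{-3/4}$ | 1 | 2 |
| 3 | 5/2 | $J^2h^{-1/2}$ | $h^{-1/3}$ | 2 | 5 |
| 3 | 3 | $J^6$ | $J^2$ | 1 | 3 |
| 2 | 4 | $J^6$ | $J$ | 1/2 | 2 |

By Theorem 4.1, the entries obtained here are optimal in the worst case, except possibly for $T$ in the last row. For the $\sigma$-Laplacian, the optimal order of $\lambda T$ remains open in two ranges. It lies between $1$ and $J$ for $\sigma>d\ge2$, and between $J^2$ and $J^{3-2/d}$ for $\sigma=d\ge4$. We prove no lower bound for $d=1$.

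## 5 Appendix

**Lemma 5.1.** *In the setting of Section 3, let $d=3$, and let the tree of simplices be partitioned into branches $P$. Then, for $g\in L^3(\Omega)$,*
$$\sum_P\Big(\sum_{\tau\in P}[g]_\tau\Big)^3\le CJ^2\|g\|_{L^3}^3.$$

*Proof.* Let $g_\tau$ be the mean of $|g|$ on $\tau$. Then $[g]_\tau^3\le C|\tau|g_\tau^3\le C\int_\tau|g|^3$. Call the first $k=\lceil J^{1/2}\rceil$ simplices of a branch its head, and the remaining ones, if any, its tail. By Hölder's inequality, the heads contribute at most
$$Ck^2\sum_\tau[g]_\tau^3\le Ck^2J\|g\|_{L^3}^3\le CJ^2\|g\|_{L^3}^3.$$
The tails contribute at most $CJ^2\sum_{\tau\in\mathcal S}|\tau|g_\tau^3$, where $\mathcal S$ is the set of all simplices in tails.

Fix a simplex $\tau_0$, and consider the subtree rooted at it. One branch contains $\tau_0$, and its simplices in this subtree have total volume at most $C|\tau_0|$. Every other branch meeting the subtree starts at a descendant $\tau$ of $\tau_0$, and its tail has total volume at most $C\gamma^{-3k}|\tau|$. These starting simplices have total volume at most $J|\tau_0|$. Hence the simplices of $\mathcal S$ in the subtree have total volume at most
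$$C(1+J\gamma^{-3k})|\tau_0|\le C|\tau_0|.$$

We conclude by the usual Carleson embedding argument. Let $g^*(x)=\max_{\tau\ni x}g_\tau$. Applying the last bound to the maximal simplices with $g_\tau>t$ gives
$$\sum_{\tau\in\mathcal S,\ g_\tau>t}|\tau|\le C|\{g^*>t\}|.$$
Integrating against $3t^2\,dt$ and using Doob's inequality $\|g^*\|_{L^3}\le\frac32\|g\|_{L^3}$, we get $\sum_{\mathcal S}|\tau|g_\tau^3\le C\|g\|_{L^3}^3$. □

For the second lemma we use two classical inequalities, valid for $1<\alpha,\beta<\infty$. The first is Burkholder's inequality [4] for martingale differences $d_l$:
$$\Big\|\max_j\Big|\sum_{l\le j}d_l\Big|\Big\|_{L^\beta}\le C\Big\|\Big(\sum_l|d_l|^2\Big)^{1/2}\Big\|_{L^\beta}.$$
The second is the Fefferman–Stein inequality [7]:
$$\Big\|\Big(\sum_l(\mathcal Mg_l)^\alpha\Big)^{1/\alpha}\Big\|_{L^\beta}\le C\Big\|\Big(\sum_l|g_l|^\alpha\Big)^{1/\alpha}\Big\|_{L^\beta}.$$

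**Lemma 5.2.** *In the setting of Section 4, let $1<\sigma<2$ and $U=\bigcup_{x\in S}B_1(x)$. For $w_{li}\in V_{li}$ and $w_l=\theta\sum_iw_{li}$,*
$$\Big\|\max_j\Big|\sum_{l>j}\nabla w_l\Big|\Big\|_{L^\sigma(U)}\le CQ,\qquad Q=\Big\|\Big(\sum_{l,i}|\nabla w_{li}|^2\Big)^{1/2}\Big\|_{L^\sigma(U)}.$$

*Proof.* The set $U$ is periodic with period $8h$. Hence there is $k_0=k_0(d)$ such that $|\tau\cap U|\ge c|\tau|$ for all $\tau\in\mathcal T_l$ with $l\le J-k_0$. The finest $k_0$ levels contribute at most $CQ$ by the triangle inequality, so we consider only $l\le J-k_0$.

Let $\mathbb E_k$ denote averaging over the simplices of $\mathcal T_k$ for $k\ge1$, and averaging over $\Omega$ for $k\le0$. Put $g_l=\sum_i|\nabla w_{li}|$ and fix $1<t<\sigma$.

Let $1\le k\le l$ and $\tau\in\mathcal T_k$. A basis function of level $l$ contributes to $\int_\tau\nabla w_l$ only if its node lies on $\partial\tau$. Within $\tau$, the supports of these functions fill a layer of relative volume at most $C2^{k-l}$. By Hölder's inequality,
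$$|\mathbb E_k\nabla w_l|\le C2^{(k-l)/t'}(\mathbb E_kg_l^t)^{1/t}\le C2^{(k-l)/t'}\big(\mathcal M(1_Ug_l^t)\big)^{1/t}.\tag{5.1}$$
The second inequality holds because $g_l$ is constant on each simplex of $\mathcal T_l$, of which $U$ fills a fixed fraction. For $k\le0$, the left side is zero.

Now write
$$\nabla w_l=\sum_{m\ge0}d_{lm},\qquad d_{lm}=(\mathbb E_{l-m}-\mathbb E_{l-m-1})\nabla w_l.$$
For fixed $m$, the $d_{lm}$ are martingale differences. Burkholder's inequality, (5.1), and the Fefferman–Stein inequality with $\alpha=2/t$ and $\beta=\sigma/t$ give
$$\Big\|\max_j\Big|\sum_{l\le j}d_{lm}\Big|\Big\|_{L^\sigma(\Omega)}\le C2^{-m/t'}Q.$$
We sum over $m$, and note that a sum over $l>j$ is the difference of two partial sums. □
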